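# Decision-Dependent Information Discovery with Fewer Observations than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In robust combinatorial optimization with Decision-Dependent Information Discovery (DDID), one observes $q$ uncertain cost coefficients before choosing a solution. Omer, Poss and Rougier noticed that this is as good as full information once $q$ reaches the dimension $L$ of the uncertainty polytope. We ask what can be guaranteed when $q<L$. For non-negative costs, we show that the worst ratio between the DDID value and the full-information value is
$$\Theta\left(\sqrt{(L+1)\Big/\ln\tfrac{L+1}{L-q}}\right)$$
whenever $L-q+1\ge\sqrt{(L+1)\ln(L+1)}$. For the remaining values of $q$, we determine it within a factor $O(\log(L-q+1))$. The ratio is thus $\Theta(L/\sqrt{q+1})$ for $q\le L/2$, and it is still $\Theta(\sqrt L)$ when 99% of the dimensions can be observed. The lower bounds hold for the shortest path problem. For matroid problems, such as selection and spanning tree, the ratio is at most $1+2L/(q+1)$, which is best possible within a factor 3. The general upper bound rests on a sparse approximation theorem for convex bodies, which we prove by a volume argument.

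**Keywords** robust combinatorial optimization, information discovery, wait-and-see bound, Brunn–Minkowski inequality, dispersers.

## 1 Introduction

Decision-dependent information discovery (DDID) lets a decision maker measure a few uncertain parameters before committing to a solution. Its applications include project portfolios, preference elicitation [19] and routing with sensors [13]. We work in the model of Omer, Poss and Rougier [12], where the decisions are binary and the uncertainty affects the costs. An instance consists of a cost vector $c\in\mathbb R^n$ and the following non-empty sets.

- $\mathcal Y\subseteq\{0,1\}^n$ contains the solutions of the nominal problem.
- $\Xi=\{\xi\in\mathbb R^n \mid A\xi\le r,\ 0\le\xi\le d\}$ contains the possible cost deviations.
- $\mathcal W^{\rm sel}=\{w\in\{0,1\}^n \mid \sum_i w_i\le q\}$ contains the allowed observations.

Let $\Xi(w,\bar\xi)$ be the set of $\xi\in\Xi$ that agree with $\bar\xi$ on the support of $w$. The problem is
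$$z^{\rm DDID}=\min_{w\in\mathcal W^{\rm sel}}\ \max_{\bar\xi\in\Xi}\ \min_{y\in\mathcal Y}\ \max_{\xi\in\Xi(w,\bar\xi)}\ \sum_{i\in[n]}(c_i+\xi_i)y_i. \tag{DDID}$$
Its value lies between the wait-and-see value and the min-max value,
$$z^{\rm WS}=\max_{\xi\in\Xi}\min_{y\in\mathcal Y}\,(c+\xi)^Ty,\qquad z^{\rm MM}=\min_{y\in\mathcal Y}\max_{\xi\in\Xi}\,(c+\xi)^Ty.$$

It is shown in [12, Corollary 3] that some $w\in\mathcal W^{\rm sel}$ satisfies $\dim\Xi(w,\bar\xi)\le\max\{0,\dim\Xi-q\}$ for all $\bar\xi$. Hence $z^{\rm DDID}=z^{\rm WS}$ when $q\ge\dim\Xi$ [12, Observation 4]. That paper uses this fact to explain why instances with few risk factors are easy.

This leaves open what happens below the threshold. *If only half of the dimensions can be observed, how much of the benefit of full information is secured?* We measure the loss by a ratio, so we assume the following throughout.

**Assumption 1.** *We have $c+\xi\ge0$ for all $\xi\in\Xi$. This holds, for instance, when $c\ge0$.*

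We let $\rho(L,q)$ be the smallest number such that
$$z^{\rm DDID}\le\rho(L,q)\,z^{\rm WS}$$
for every instance with $q$ observations and $\dim\Xi\le L$. The number $n$ of items and the number of rows of $A$ are unrestricted.

▶ **Remark 1.** Large ratios require asymmetric polytopes. If $\Xi$ has a center of symmetry $\xi^0$, then Assumption 1 gives $c+\xi\le2(c+\xi^0)$ on $\Xi$, so $z^{\rm MM}\le2z^{\rm WS}$. This covers affine images of a box. It does not cover budget polytopes [4] or convex hulls of scenarios.

### 1.1 Literature review

Work on robust DDID has mostly concerned computation. Vayanos et al. [19] propose $K$-adaptability approximations, and exact methods are given in [12, 13]. Chen, Goerigk and Poss [7] study selection with a discrete budget. Chen, German, Omer and Poss [6] prove that (DDID) is $\mathcal{NP}$-hard for 2-selection with the budget polytope, and they solve 1-selection. In a related model, Bennouna et al. [2] characterize the observations that suffice to identify an optimal solution of a linear program. We are not aware of earlier worst-case bounds on $z^{\rm DDID}/z^{\rm WS}$ for $0<q<\dim\Xi$.

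The case $q=0$ is classical. Averaging gives a factor equal to the number of scenarios [1], and the role of the symmetry of $\Xi$ is studied in [3]. Combining the minimax theorem with Carathéodory's theorem, as in [5, 11], gives the factor $L+1$. Together with [12, Corollary 3] and the 1-selection problem, these arguments yield
$$\frac{L+1}{q+1}\le\rho(L,q)\le L-q+1, \tag{1}$$
as we recall in Section 2. For $q=L/2$, this only places $\rho$ between about $2$ and $L/2$.

Our upper bound needs to approximate a sum of many vectors using few of them. Maurey's sampling argument [14] does this in Euclidean space, with an error of order $k^{-1/2}$ for $k$ vectors. For zonotopes, Talagrand's sparsification [18] loses a logarithmic factor, which Reis and Rothvoss [16] recently removed by volume arguments. Our Theorem 4 is close in spirit to their work but does not use it. Its proof follows a path from a random starting point, an idea used for a different purpose by Dadush and Bonifas [8]. Our lower bounds use dispersers, whose optimal parameters are known [15]. The matroid bound uses standard vertex counting, as in [10].

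### 1.2 Contributions and structure of the paper

Our main result (Theorem 12) shows that neither side of (1) gives the right order in general. Writing $u=L-q+1$, it reads as follows.

| Range of $q<L$ | Worst-case ratio $\rho(L,q)$ |
|---|---|
| $q\le L/2$ | $\Theta\big(L/\sqrt{q+1}\big)$ |
| $q>L/2$ and $u\ge\sqrt{(L+1)\ln(L+1)}$ | $\Theta\Big(\sqrt{(L+1)/\ln\frac{L+1}{L-q}}\Big)$ |
| $u<\sqrt{(L+1)\ln(L+1)}$ | between $\Omega(u/\ln u)$ and $u$ |

All constants are absolute. Two consequences stand out. First, in the range $q\le L/2$, halving the guarantee takes about four times as many observations. Second, the equality $z^{\rm DDID}=z^{\rm WS}$ at $q=L$ is fragile, since observing any fixed fraction $\delta\in(0,1)$ of the dimensions leaves a worst-case ratio of order $\sqrt L$.

These lower bounds hold for shortest paths. The order $n/\sqrt{q+1}$ is also attained with the classical budget polytope when $q+1\le n/16$, for a suitable set $\mathcal Y$ (Proposition 10).

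Matroids behave differently. For them the left side of (1) is correct within a factor 3 (Theorem 14). In particular, observing half of the dimensions guarantees a ratio of at most 5 for selection and spanning tree problems.

Section 2 collects the elementary bounds. Section 3 proves the upper bound and Section 4 the lower bounds. Section 5 treats matroids. The appendix contains three proofs that use standard techniques.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{i\in S}x_i$. We identify subsets of $[n]$ with their incidence vectors. We set $f_i(\xi)=c_i+\xi_i$ and $f_x=\sum_ix_if_i$. For $0\le q<L$, we use
$$D=L+1,\qquad u=L-q+1,\qquad \gamma=\ln\frac{L+1}{L-q},\qquad \kappa=\sqrt{D/\gamma}.$$
The orthogonal projection of a set $\mathcal K$ onto a subspace $E$ is $\mathcal K|E$. The $k$-dimensional volume is $\operatorname{vol}_k$, and a point has $\operatorname{vol}_0$ equal to 1.

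## 2 Preliminary results and simple cases

### 2.1 Mixing few solutions

All our upper bounds start from one mixture of solutions that is good in every scenario.

**Lemma 2.** *If $\dim\Xi\le L$, there is $x\in\operatorname{conv}(\mathcal Y)$ that satisfies $f_x\le z^{\rm WS}$ on $\Xi$ and lies in a face of $\operatorname{conv}(\mathcal Y)$ of dimension at most $L$. In particular, $x=\sum_j\lambda_jy^j$ is a convex combination of at most $L+1$ elements of $\mathcal Y$.*

**Proof.** The minimax theorem gives $x^0\in\operatorname{conv}(\mathcal Y)$ with $f_{x^0}\le z^{\rm WS}$ on $\Xi$. Requiring $f_x-f_{x^0}$ to be constant on $\Xi$ imposes at most $L$ linear equations on $x$. Fix $\xi^0\in\Xi$. In the polytope that these equations cut out of $\operatorname{conv}(\mathcal Y)$, take a vertex $x$ that minimizes $f_x(\xi^0)$. Then $f_x\le f_{x^0}$ on $\Xi$.

If the smallest face of $\operatorname{conv}(\mathcal Y)$ containing $x$ had dimension larger than $L$, it would contain a segment centered at $x$ on which the equations hold. This is impossible at a vertex. Carathéodory's theorem, applied in that face, gives the last claim. ◀

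**Observation 1.** *For $q\le L$, we have $\rho(L,q)\le L-q+1$.*

**Proof.** Some $\lambda_j$ is at least $1/(L+1)$ and costs are non-negative, so $z^{\rm MM}\le(L+1)z^{\rm WS}$. Take $w$ from [12, Corollary 3] and apply this inequality to each polytope $\Xi(w,\bar\xi)$. Such a polytope has dimension at most $L-q$ and wait-and-see value at most $z^{\rm WS}$. ◀

We also record how $\kappa$ behaves.

**Observation 2.** *We have $1\le\kappa\le D/\sqrt{q+1}$. If $q\le L/2$, then $\kappa\ge D/(2\sqrt{q+1})$ and $u\ge\sqrt{D\ln D}$.*

**Proof.** The first claim follows from $(q+1)/D\le\gamma\le\ln D$. Let $q\le L/2$. Then $\gamma\le(q+1)/(L-q)\le4(q+1)/D$. Moreover, $u^2/D\ge(D+1)^2/(4D)\ge D/4+1/2\ge\ln D$. ◀

### 2.2 Observing entire solutions

The simplest strategy observes all the items of a few solutions.

**Observation 3.** *Let $\dim\Xi\le L$ and $q\le L$. If every solution has at most $p\ge1$ items, then*
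$$z^{\rm DDID}\le\frac{L+1}{\lfloor q/p\rfloor+1}\,z^{\rm WS}.$$

**Proof.** In Lemma 2, order the weights as $\lambda_1\ge\dots\ge\lambda_{L+1}$, adding zero weights if needed. Let $k=\lfloor q/p\rfloor$ and $\Lambda=\lambda_1+\dots+\lambda_{k+1}\ge(k+1)/(L+1)$. Observe $y^1,\dots,y^k$. If one of them costs at most $z^{\rm WS}/\Lambda$, choose it. Otherwise, the inequality $f_x\le z^{\rm WS}$ forces $\lambda_{k+1}>0$, and it forces $f_{y^{k+1}}\le z^{\rm WS}/\Lambda$ in every scenario compatible with the observation. ◀

**Example 3.** Consider selecting one item out of $L+1$, with $c=0$, $\Xi=\{\xi\ge0\mid\sum_i\xi_i=1\}$ and $q\le L$. Then $z^{\rm WS}=1/(L+1)$. The adversary can give the value $1/(q+1)$ to each observed item and keep at least as much for an unobserved one. Hence $z^{\rm DDID}\ge1/(q+1)$, and Observation 3 is tight for $p=1$.

Observation 3 gives no improvement over the factor $L+1$ when solutions have more than $q$ items. The next section shows that the loss stops growing at $p\approx\sqrt q$, because part of a solution can stand in for all of it.

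## 3 Upper bound

### 3.1 A sparse approximation theorem

Let $\mathcal K\subset\mathbb R^N$, with $N\ge1$, be compact and convex with non-empty interior. We measure a vector $v\ne0$ by
$$\sigma(v)=\frac{\|v\|\operatorname{vol}_{N-1}(\mathcal K|v^\perp)}{\operatorname{vol}_N(\mathcal K)},$$
and we set $\sigma(0)=0$. Note that $\sigma(tv)=t\sigma(v)$ for $t\ge0$.

**Theorem 4.** *Let $v_1,\dots,v_n\in\mathbb R^N$, and let $\Sigma=\sum_i\sigma(v_i)$.*

1. *If the zonotope $Z=\sum_i[0,v_i]$ is contained in $\mathcal K$, then $\Sigma\le N$.*
2. *Whether or not $Z\subseteq\mathcal K$, there is $S\subseteq[n]$ such that $|S|\le e\Sigma$, the vectors $(v_i)_{i\in S}$ are linearly independent, and*
$$\sum_{i\in[n]}v_i\in(\mathcal K-\mathcal K)+\operatorname{span}\{v_i\mid i\in S\}.$$

**Proof.** Call $S$ independent if the vectors $(v_i)_{i\in S}$ are linearly independent. Write $E_S$ for their span and $\Pi_S=\sum_{i\in S}[0,v_i]$. The classical Steiner-type formula, recalled in Appendix A, states that for $t\ge0$,
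$$P(t):=\frac{\operatorname{vol}_N(\mathcal K+tZ)}{\operatorname{vol}_N(\mathcal K)}=\sum_{S\text{ independent}}t^{|S|}\,\frac{\operatorname{vol}_{|S|}(\Pi_S)\operatorname{vol}_{N-|S|}(\mathcal K|E_S^\perp)}{\operatorname{vol}_N(\mathcal K)}. \tag{2}$$
In particular, $P(0)=1$ and $P'(0)=\Sigma$. If $Z\subseteq\mathcal K$, then $P(t)\le(1+t)^N$, which proves the first claim.

By the Brunn–Minkowski inequality [17, Section 7.1], $P^{1/N}$ is concave on $[0,\infty)$. Therefore
$$P(t)\le(1+t\Sigma/N)^N\le e^{t\Sigma}. \tag{3}$$

To prove the second claim, let $p_i=v_1+\dots+v_i$ and $p_0=0$. Given a point $X\in\mathcal K$, start from $S=\emptyset$ and scan $i=1,\dots,n$. Add $i$ to $S$ whenever $X+p_i\notin\mathcal K+E_S$.

After step $i$ we have $X+p_i\in\mathcal K+E_S$, by induction. An added vector never belongs to the current span, so $S$ remains independent. The final set $S(X)$ thus satisfies $p_n\in(\mathcal K-\mathcal K)+E_{S(X)}$. It remains to find $X$ for which $S(X)$ is small.

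We claim that for each independent $S=\{i_1<\dots<i_k\}$,
$$\operatorname{vol}_N\{X\in\mathcal K\mid S(X)=S\}\le\operatorname{vol}_k(\Pi_S)\operatorname{vol}_{N-k}(\mathcal K|E_S^\perp). \tag{4}$$
Let $E_h=\operatorname{span}\{v_{i_1},\dots,v_{i_h}\}$, with $E_0=\{0\}$. Let $\delta_h$ be the distance from $v_{i_h}$ to $E_{h-1}$, so that $\operatorname{vol}_k(\Pi_S)=\delta_1\cdots\delta_k$. Choose orthonormal coordinates in which $E_h$ is spanned by the first $h$ axes. If $S(X)=S$, then for each $h\in[k]$,
$$X+p_{i_h-1}\in\mathcal K+E_{h-1}\qquad\text{and}\qquad X+p_{i_h-1}+v_{i_h}\notin\mathcal K+E_{h-1}. \tag{5}$$

Condition (5) does not involve $X_1,\dots,X_{h-1}$. Fix $X_{h+1},\dots,X_N$. By convexity, the first half of (5) says that $X_h$ belongs to some interval $I$. Modulo $E_{h-1}$, the vector $v_{i_h}$ is a step of length $\delta_h$ along the $h$-th axis. The second half of (5) says that this step takes $X_h$ out of $I$. The admissible values of $X_h$ therefore have measure at most $\delta_h$.

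In addition, $X\in\mathcal K$ forces $(X_{k+1},\dots,X_N)\in\mathcal K|E_S^\perp$. Integrating over $X_1$, then over $X_2$, and so on, gives (4).

Now draw $X$ uniformly from $\mathcal K$. By (4), (2) and (3),
$$\mathbb E\big[e^{|S(X)|}\big]\le P(e)\le e^{e\Sigma}.$$
Hence some $X$ satisfies $|S(X)|\le e\Sigma$. ◀

### 3.2 Choosing the observations

We apply Theorem 4 to cost functions. In this subsection, $\dim\Xi=L$ and the costs are scaled so that $z^{\rm WS}=1$. We fix $x=\sum_j\lambda_jy^j$ as in Lemma 2.

Let $H$ be the space of affine functions on $\Xi$, which has dimension $D$. For $S\subseteq[n]$, let $H_S$ be the subspace spanned by the constants and the functions $f_i$, $i\in S$. The value of any function in $H_S$ is known once $S$ has been observed. Finally, let
$$\mathcal K=\{g\in H\mid0\le g\le1\text{ on }\Xi\}.$$
This set is compact and convex, and the constant $1/2$ lies in its interior.

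The next lemma shows that the cost of one more solution can be learned, up to an error $T$, by spending an $O(1/T)$ fraction of the remaining dimensions.

**Lemma 5.** *Let $T>0$, let $S\subseteq[n]$ satisfy $N:=\dim(H/H_S)\ge1$, and let $J$ be a set of indices with $\lambda(J)<1/2$. Then there are $j\notin J$ and $I\subseteq[n]\setminus S$ such that*

1. *$\lambda_j\ge1/(4D)$;*
2. *$|I|\le4eN/T$ and $\dim(H/H_{S\cup I})=N-|I|$;*
3. *some $\ell_j\in H_{S\cup I}$ satisfies $|f_{y^j}-\ell_j|\le T$ on $\Xi$.*

**Proof.** Denote images in $H/H_S$ by a bar. Give this quotient any Euclidean structure, and define $\sigma$ from $\bar{\mathcal K}$. Since $f_i\ge0$ and $f_x\le1$, we have $\sum_i[0,x_if_i]\subseteq\mathcal K$. Set $\Sigma_j=\sum_iy^j_i\,\sigma(\bar f_i)$. The first part of Theorem 4 gives
$$\sum_j\lambda_j\Sigma_j=\sum_i\sigma(x_i\bar f_i)\le N.$$

The indices with $\Sigma_j>4N$ thus have total weight at most $1/4$. So do those with $\lambda_j<1/(4D)$, because there are at most $D$ indices. As $\lambda(J)<1/2$, some $j\notin J$ has both $\Sigma_j\le4N$ and $\lambda_j\ge1/(4D)$.

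Apply the second part of Theorem 4 to the vectors $v_i=y_i^j\bar f_i/T$. We obtain a set $I$ of at most $e\Sigma_j/T\le4eN/T$ items whose images $\bar f_i$ are linearly independent, with $f_{y^j}\in T(\mathcal K-\mathcal K)+H_{S\cup I}$. Every function in $\mathcal K-\mathcal K$ takes its values in $[-1,1]$, which completes the proof. ◀

**Theorem 6.** *For $0\le q<L$, we have $\rho(L,q)\le52\,\kappa$.*

**Proof.** The quantity $\kappa$ increases with $L$, and the ratio is 1 when $\dim\Xi\le q$. We may therefore assume $\dim\Xi=L$. The case $z^{\rm WS}=0$ is covered by Observation 1, so we scale to $z^{\rm WS}=1$.

Set $T=8e\kappa$ and $k=\lfloor\sqrt{D\gamma}\rfloor$. Since $D\gamma\ge q+1\ge1$, we have
$$\frac{D}{2\kappa}\le k\le\kappa\gamma.$$
Start from $S=J=\emptyset$. As long as $|J|<k$ and $\lambda(J)<1/2$, apply Lemma 5, add $j$ to $J$ and add $I$ to $S$.

We first count the observations. Initially $N=L$, and $|S|=L-N$ holds throughout. Each step multiplies $N$ by at least $1-1/(2\kappa)\ge e^{-1/\kappa}$, where we use $\kappa\ge1$. Hence, at all times,
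$$N\ge Le^{-k/\kappa}\ge Le^{-\gamma}=\frac{L(L-q)}{L+1}>L-q-1.$$
As $N$ is an integer, $N\ge L-q\ge1$. So Lemma 5 applies at every step, and $|S|\le q$.

We now bound the cost. When the process stops,
$$\lambda(J)\ge\min\left\{\frac12,\frac k{4D}\right\}\ge\frac1{8\kappa}.$$
All functions $\ell_j$, $j\in J$, belong to $H_S$. Observe $S$, and choose the solution $y^j$, $j\in J$, that minimizes $\ell_j(\bar\xi)$. Since costs are non-negative,
$$\sum_{j'\in J}\lambda_{j'}\ell_{j'}(\bar\xi)\le f_x(\bar\xi)+T\lambda(J)\le1+T\lambda(J),$$
so $\ell_j(\bar\xi)\le8\kappa+T$. For every $\xi\in\Xi(S,\bar\xi)$, we conclude that
$$f_{y^j}(\xi)\le\ell_j(\xi)+T=\ell_j(\bar\xi)+T\le(8+16e)\kappa\le52\kappa.\qquad ◀$$

▶ **Remark 7.** The policy above chooses among at most $\sqrt{D\gamma}$ solutions fixed in advance. The guarantee of Theorem 6 therefore also holds for the $K$-adaptability approximation of [19] with $K=\lfloor\sqrt{D\gamma}\rfloor$. For $q\le L/2$, this is at most $2\sqrt{q+1}$.

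## 4 Lower bounds

### 4.1 From dispersers to shortest paths

Our instances combine two kinds of risk. Shared factors affect many solutions, so that few solutions can be cleared of all of them. Private factors then let the adversary penalize those few solutions cheaply.

**Lemma 8.** *Let $q<m$ and $1\le\Delta\le m$ be integers. Let $Q_1,\dots,Q_m\subseteq[m]$ have at most $\Delta$ elements each. Suppose that every $J\subseteq[m]$ with $|J|=\Delta$ meets $Q_a$ for more than $q$ indices $a$. Then there is a shortest path instance with $c=0$, $\dim\Xi=m-1$, $z^{\rm WS}>0$ and*
$$\frac{z^{\rm DDID}}{z^{\rm WS}}\ge\frac m{4\Delta-2}.$$

**Proof.** Join a source to a sink by $m$ internally disjoint paths. The costs depend on a vector $\zeta$ in the simplex $\{\zeta\in\mathbb R^m_+\mid\sum_a\zeta_a=1\}$. Path $j$ has one arc of cost $\zeta_j$, and one arc of cost $\zeta_a/\Delta$ for each $a$ such that $j\in Q_a$. Let $\Xi$ be the set of resulting cost vectors. The $m$ paths cost at most 2 in total, so $z^{\rm WS}\le2/m$. The uniform vector $\zeta$ shows that $z^{\rm WS}>0$.

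Observing $q$ arcs amounts to observing $\zeta_a$ for $a$ in a set $O$ with $|O|\le q$. Let $J=[m]\setminus\bigcup_{a\notin O}Q_a$. This set meets $Q_a$ only for $a\in O$, so $|J|\le\Delta-1$. Let $\theta=1/(2\Delta-1)$, and let $\chi_a$ be the $a$-th unit vector. For $a\notin O$, define
$$\zeta^a=\theta\sum_{j\in J}\chi_j+(1-\theta|J|)\chi_a.$$
These vectors belong to the simplex and agree on $O$, so they all produce the same observation.

A path $j\in J$ costs at least $\theta$ under each of them. A path $j\notin J$ satisfies $j\in Q_a$ for some $a\notin O$, and it costs at least $(1-\theta|J|)/\Delta\ge\theta$ under $\zeta^a$. Hence $z^{\rm DDID}\ge\theta$. ◀

### 4.2 Few observations

**Proposition 9.** *If $8(q+1)\le D$, then $\rho(L,q)\ge D/(23\sqrt{q+1})\ge\kappa/23$.*

**Proof.** By Bertrand's postulate, there is a prime $\pi$ with $\sqrt{2(q+1)}<\pi\le2\sqrt{2(q+1)}$. Then $\pi^2\le D$. Take $\lfloor D/\pi^2\rfloor$ disjoint copies of the plane $\mathbb F_\pi^2$. Together they have $m$ points and $m$ non-vertical lines, where $D/2\le m\le D$ and $m>q$.

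Let $Q_a$ be the set of these lines that pass through point $a$, so that $|Q_a|=\pi$. Two lines share at most one point. Any $\pi$ lines therefore cover at least $\pi+(\pi-1)+\dots+1>q$ points. Lemma 8 with $\Delta=\pi$ gives a ratio of at least
$$\frac m{4\pi}\ge\frac D{16\sqrt2\,\sqrt{q+1}}\ge\frac D{23\sqrt{q+1}}.$$
Observation 2 gives the last inequality of the statement. ◀

The polytope of Lemma 8 ties many arcs to the same factor. The same order is obtained without such ties, using a single budget constraint.

**Proposition 10.** *If $16(q+1)\le n$, there is an instance with $n$ items, $c=0$ and*
$$\Xi=\Big\{\xi\in\mathbb R^n \;\Big|\; \sum_i\xi_i/d_i\le1,\ 0\le\xi\le d\Big\}$$
*such that $z^{\rm DDID}/z^{\rm WS}\ge n/(23\sqrt{q+1})$.*

**Proof.** Take $\pi$ as above and $\lfloor n/(2\pi^2)\rfloor$ copies of the plane, so that $n/4\le m\le n/2$. Create one item with $d_i=1/\pi$ for each point, and one private item with $d_i=1$ for each non-vertical line. Add unused items with $d_i=1$ to reach $n$ items. Each line defines one solution, made of its points and its private item.

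The $m$ solutions cost at most $\sum_i\xi_i/d_i\le1$ in total, so $0<z^{\rm WS}\le1/m$. At most $\pi-1$ lines have all their points observed. The adversary gives the value $\theta=1/(2\pi-1)$ to the private items of these lines, and the value 0 to all other items. The remaining budget is at least $\pi\theta$. It suffices to raise an unobserved point of any other line to $\theta$. Hence $z^{\rm DDID}\ge\theta$, and the ratio is at least $m/(2\pi)\ge n/(8\pi)\ge n/(23\sqrt{q+1})$. ◀

### 4.3 Many observations

For larger $q$, we replace the planes by random sets.

**Proposition 11.** *If $q<L$ and $8(q+1)>D$, then $\rho(L,q)\ge\frac1{30}\min\{\kappa,\,u/\ln u\}$.*

**Proof.** See Appendix B. ◀

### 4.4 The worst-case ratio

**Theorem 12.** *For all integers $0\le q<L$,*
$$\frac1{30}\min\left\{\kappa,\frac u{\ln u}\right\}\le\rho(L,q)\le\min\{52\kappa,\ u\}.$$
*If $u\ge\sqrt{D\ln D}$, then $\kappa/150\le\rho(L,q)\le52\kappa$. In particular, for $q\le L/2$,*
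$$\frac{L+1}{300\sqrt{q+1}}\le\rho(L,q)\le\frac{52(L+1)}{\sqrt{q+1}}.$$
*All the lower bounds hold for shortest path instances.*

**Proof.** The first display combines Observation 1, Theorem 6, and Propositions 9 and 11.

Suppose that $u\ge\sqrt{D\ln D}$. By Proposition 9, we may assume $8(q+1)>D$, so that $\gamma>1/8$ and $\kappa\le\sqrt{8D}$. It suffices to show that $u/\ln u\ge\kappa/5$. We use $u\le D$ in both of the following cases.

- If $u\ge D^{3/4}$, the inequality $\ln D\le(4/e)D^{1/4}$ gives $u/\ln u\ge(e/4)\sqrt D\ge\kappa/5$.
- If $u<D^{3/4}$, then $\gamma\ge\ln(D/u)\ge\frac14\ln D$, so $u/\ln u\ge\sqrt{D/\ln D}\ge\kappa/2$.

The last display follows from Observation 2. ◀

In the range $u<\sqrt{D\ln D}$, we have $\gamma\le\ln D$ and thus $\kappa\ge\sqrt{D/\ln D}>u/\ln D$. Moreover, $\kappa=\Omega(u/\ln u)$: for $u\le D^{1/4}$ we have $\kappa=\Omega(u)$, and otherwise $\ln D\le4\ln u$. This gives the last row of the table in Section 1.2.

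## 5 The case of matroids

We now assume that $\mathcal Y$ is the set of bases of a matroid. This includes the selection and spanning tree problems. We need one standard property of base polytopes.

**Lemma 13.** *Let $x$ belong to the base polytope of a matroid. The support of $x$ can be partitioned into classes $C_1,\dots,C_t$ with the following properties.*

1. *Each $x(C_h)$ is a positive integer. In particular, $t$ is at most the rank of the matroid.*
2. *If $v$ vanishes outside the support of $x$ and $v(C_h)=0$ for all $h$, then $x\pm\varepsilon v$ belongs to the base polytope for small $\varepsilon>0$.*

**Proof.** See Appendix C. ◀

**Theorem 14.** *If $\mathcal Y$ is the set of bases of a matroid and $\dim\Xi\le L$, then*
$$z^{\rm DDID}\le\left(1+\frac{2L}{q+1}\right)z^{\rm WS}.$$
*For every $q\le L$, this factor is at most three times the best possible one.*

**Proof.** We may assume $L\ge1$. Let $R=1+2L/(q+1)$. Take $x$ from Lemma 2, with its classes $C_h$ from Lemma 13. The smallest face containing $x$ has dimension at most $L$, so $\sum_h(|C_h|-1)\le L$. Call an item *large* if $x_i\ge1/R$, and *small* if $0<x_i<1/R$. Let $\nu$ be the number of small items.

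We first bound $\nu$. A class that contains a large item has at most $|C_h|-1$ small ones. Any other class has $|C_h|>R$, because $x(C_h)\ge1$, and hence $|C_h|\le(|C_h|-1)R/(R-1)$. Summing over the classes gives
$$\frac\nu R\le\frac L{R-1}=\frac{q+1}2. \tag{6}$$

Let $I$ be a maximal independent set of large items. If $\nu=0$, then $I$ is a basis of cost at most $Rf_x$, and we are done. Otherwise, restrict the matroid to the support of $x$ and contract the large items. This gives a matroid $M'$ on the small items, and $I\cup B$ belongs to $\mathcal Y$ for every basis $B$ of $M'$.

Each basis in a convex decomposition of $x$ contains a basis of $M'$. By averaging, the base polytope of $M'$ contains a point $\tilde x$ with $\tilde x_i\le x_i$ for all small $i$. In particular, the rank of $M'$ is less than $\nu/R$.

Intersect the base polytope of $M'$ with the constraints $x'_i\le Rx_i$. Let $x'$ be a vertex of this intersection that minimizes $\sum_ix'_i/(Rx_i)$. Comparison with $\tilde x$ shows that the minimum is at most $\nu/R$. So at most $\nu/R$ items satisfy $x'_i=Rx_i$.

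Now apply Lemma 13 to $x'$. No class contains two items with $0<x'_i<Rx_i$, since we could then shift weight between them in both directions. The number of such items is thus at most the rank of $M'$. By (6), the support $S$ of $x'$ has fewer than $2\nu/R\le q+1$ elements.

Observe $S$, and choose a cheapest basis $B\subseteq S$ of $M'$. Its cost is known and is at most $f_{x'}(\bar\xi)$. For every $\xi\in\Xi(S,\bar\xi)$, the basis $I\cup B$ costs at most
$$\sum_{i\in I}f_i(\xi)+\sum_{i\in S}x'_if_i(\xi)\le Rf_x(\xi)\le Rz^{\rm WS}.$$

Finally, Example 3 is a matroid instance with ratio $(L+1)/(q+1)$, and $R\le3(L+1)/(q+1)$ when $q\le L$. ◀

## 6 Conclusion

We have quantified what information discovery guarantees when there are too few observations to determine the scenario. With non-negative costs and $q\le L/2$, the worst ratio to the wait-and-see value has order $L/(q+1)$ for matroids and $L/\sqrt{q+1}$ in general. The second order is already attained by shortest paths. For general problems, a constant guarantee requires observing all but a constant number of the dimensions.

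Two questions remain. When $u<\sqrt{D\ln D}$, our bounds on $\rho$ differ by a factor of order $\ln u$, and we do not know which one is tight. Also, we have not analyzed the time needed to construct the observations of Theorem 6. It would be interesting to see whether the scan in the proof of Theorem 4 provides good starting solutions for the exact formulations of [12].

## A Proof of formula (2)

By scaling the vectors, it suffices to treat $t=1$. We show that
$$\operatorname{vol}_N\Big(\mathcal K+\sum_{i\in[n]}[0,v_i]\Big)=\sum_{S\text{ independent}}\operatorname{vol}_{|S|}(\Pi_S)\operatorname{vol}_{N-|S|}(\mathcal K|E_S^\perp),$$
by induction on $n$, in all dimensions at once. The case $n=0$ is trivial, and zero vectors can be discarded.

Let $\mathcal K'=\mathcal K+\sum_{i<n}[0,v_i]$. Adding $[0,v_n]$ lengthens each chord of $\mathcal K'$ parallel to $v_n$ by $\|v_n\|$. Hence
$$\operatorname{vol}_N(\mathcal K'+[0,v_n])=\operatorname{vol}_N(\mathcal K')+\|v_n\|\operatorname{vol}_{N-1}(\mathcal K'|v_n^\perp).$$
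By induction, the first term gives the sets $S$ that avoid $n$. For the second term, apply the induction hypothesis in $v_n^\perp$ to the projections of $\mathcal K$ and of $v_1,\dots,v_{n-1}$. This gives the sets that contain $n$, because $\|v_n\|\operatorname{vol}_{|S|}(\Pi_S|v_n^\perp)=\operatorname{vol}_{|S|+1}(\Pi_{S\cup\{n\}})$. ◀

## B Proof of Proposition 11

Let $R=\frac15\min\{\kappa,u/\ln u\}$. If $R\le1$ there is nothing to prove, so assume $R>1$. Since $u\ge2$ and $5\ln2>e$, we have $eR\le u\le D$.

Set $m=D$ and $\Delta=\lceil D/R\rceil\le D$. For each $a\in[D]$, form $Q_a$ from $\Delta$ independent uniform draws from $[D]$, independently for different $a$.

If the hypothesis of Lemma 8 fails, then some set $J$ of size $\Delta$ is disjoint from $Q_a$ for $u=D-q$ indices $a$. This event has probability at most
$$\binom D\Delta\binom Du\left(1-\frac\Delta D\right)^{\Delta u}\le\exp\left(\Delta\ln\frac{eD}\Delta+u\ln\frac{eD}u-\frac{u\Delta^2}D\right).$$

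We compare the two positive terms with the negative one. First, $eD/\Delta\le eR\le u$ and $u\Delta/D\ge u/R\ge5\ln u$. Therefore
$$\Delta\ln\frac{eD}\Delta\le\frac15\cdot\frac{u\Delta^2}D.$$
Second, $\gamma\ge(q+1)/D>1/8$ gives $\ln(eD/u)\le1+\gamma\le9\gamma$, while $\Delta^2/D\ge D/R^2\ge25\gamma$. Therefore
$$u\ln\frac{eD}u\le\frac9{25}\cdot\frac{u\Delta^2}D.$$

The exponent is negative, so suitable sets $Q_a$ exist. As $4\Delta-2\le4D/R+2\le6D/R$, Lemma 8 gives $\rho(L,q)\ge R/6$. ◀

## C Proof of Lemma 13

Let $\operatorname{rk}$ be the rank function and $V$ the ground set. By Edmonds' theorem [9], the base polytope is
$$\{x\ge0\mid x(U)\le\operatorname{rk}(U)\text{ for all }U\subseteq V,\ x(V)=\operatorname{rk}(V)\}.$$
Call $U$ tight if $x(U)=\operatorname{rk}(U)$. By submodularity, unions and intersections of tight sets are tight.

Take a maximal chain $\emptyset=U_0\subset\dots\subset U_\tau=V$ of tight sets. For any tight set $U$, the set $(U\cap U_h)\cup U_{h-1}$ is tight, so it equals $U_{h-1}$ or $U_h$. Every tight set is therefore a union of differences $U_h\setminus U_{h-1}$.

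Define the classes as the non-empty intersections of these differences with the support of $x$. The weight of each class is positive and is a difference of two ranks, which proves the first property. A vector $v$ as in the second property keeps every tight constraint tight and every zero coordinate zero. All other constraints have slack. ◀

## References

1. H. Aissi, C. Bazgan, and D. Vanderpooten. Min–max and min–max regret versions of combinatorial optimization problems: a survey. *Eur. J. Oper. Res.*, 197(2):427–438, 2009.
2. O. Bennouna, A. Bennouna, S. Amin, and A. Ozdaglar. Data informativeness in linear optimization under uncertainty. arXiv:2602.15365, 2026.
3. D. Bertsimas, V. Goyal, and X. A. Sun. A geometric characterization of the power of finite adaptability in multistage stochastic and adaptive optimization. *Math. Oper. Res.*, 36(1):24–54, 2011.
4. D. Bertsimas and M. Sim. Robust discrete optimization and network flows. *Math. Program.*, 98:49–71, 2003.
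5. C. Buchheim and J. Kurtz. Min–max–min robust combinatorial optimization. *Math. Program.*, 163:1–23, 2017.
6. X. Chen, S. German, J. Omer, and M. Poss. Robust decision-dependent information discovery is harder than robust optimization. arXiv:2611.32110, 2026.
7. X. Chen, M. Goerigk, and M. Poss. The robust selection problem with information discovery. arXiv:2501.02510, 2025.
8. D. Dadush and N. Bonifas. Short paths on the Voronoi graph and closest vector problem with preprocessing. In *Proceedings of SODA*, 2015.
9. J. Edmonds. Matroids and the greedy algorithm. *Math. Program.*, 1:127–136, 1971.
10. F. Grandoni, R. Ravi, M. Singh, and R. Zenklusen. New approaches to multi-objective optimization. *Math. Program.*, 146:525–554, 2014.
11. G. A. Hanasusanto, D. Kuhn, and W. Wiesemann. $K$-adaptability in two-stage robust binary programming. *Oper. Res.*, 63(4):877–891, 2015.
12. J. Omer, M. Poss, and M. Rougier. Combinatorial robust optimization with decision-dependent information discovery and polyhedral uncertainty. *Open J. Math. Optim.*, 5: article no. 5, 2024.
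13. R. Paradiso, A. Georghiou, S. Dabia, and D. Tönissen. Exact and approximate schemes for robust optimization problems with decision-dependent information discovery. *INFORMS J. Comput.*, doi:10.1287/ijoc.2023.0290.
14. G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, École Polytechnique, 1980–1981.
15. J. Radhakrishnan and A. Ta-Shma. Bounds for dispersers, extractors, and depth-two superconcentrators. *SIAM J. Discrete Math.*, 13(1):2–24, 2000.
16. V. Reis and T. Rothvoss. Linear-size $\ell_1$ sparsifiers. arXiv:2606.28147, 2026.
17. R. Schneider. *Convex Bodies: The Brunn–Minkowski Theory*. Second edition, Cambridge University Press, 2014.
18. M. Talagrand. Embedding subspaces of $L_1$ into $\ell_1^N$. *Proc. Amer. Math. Soc.*, 108(2):363–369, 1990.
19. P. Vayanos, A. Georghiou, and H. Yu. Robust optimization with decision-dependent information discovery. *Manag. Sci.*, doi:10.1287/mnsc.2021.00160.
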